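# A Sharp Fidelity Threshold for Query-Limited Training of Under-parameterized VQE with Haar-Random Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for the variational quantum eigensolver (VQE) require many parameters. We determine what training can achieve with fewer. We study the ansatz of You, Chakrabarti and Wu, in which $p$ trained rotations alternate with frozen Haar-random unitaries on $\mathbb C^d$, for a Pauli generator and in the limit $p/2d\to\gamma\in(0,1)$. Let

$$F_\star(\gamma)=\sin^2\!\Big(\arcsin\sqrt\gamma+\sqrt{\gamma(1-\gamma)}\Big).$$

We prove that an optimizer which accesses each frozen layer through at most $d^{1/4}$ adaptive matrix–vector products reaches fidelity at most $F_\star(\gamma)+o(1)$ with a given ground state, with high probability. This covers exponentially many exact gradient evaluations in the number of qubits, with no restriction on the update rule. Perturbed gradient descent on the infidelity attains the bound in $\mathrm{polylog}(d)$ steps. Parameters of fidelity $1-o(1)$ exist for every $\gamma>0$, so the barrier is algorithmic. The same function is the optimal energy approximation ratio in this query model for traceless Hamiltonians whose ground energy is much larger in magnitude than their root-mean-square eigenvalue.

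## 1 Introduction

The variational quantum eigensolver [2] searches for the ground state of a Hamiltonian by tuning the angles of a parameterized circuit. The objective is non-convex, and numerical work shows that the outcome depends strongly on the number of angles. Circuits with few parameters stall at poor solutions, while circuits with many parameters train reliably [5, 6].

You, Chakrabarti and Wu [1] explained the second observation for a *partially-trainable ansatz*, in which trained rotations are separated by frozen Haar-random layers. They showed that gradient flow finds the ground state once the number of parameters $p$ exceeds a polynomial in the dimension $d$ and a spectral ratio. Their experiments, which count an error below $0.01$ as success, suggest a requirement roughly linear in the dimension. They asked for lower bounds and for a characterization of the transition between the two regimes.

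Counting dimensions suggests a transition at $p\approx2d$, the real dimension of the set of pure states. This does not tell us how many parameters a given accuracy requires. As we show, far fewer than $2d$ parameters can already *represent* the ground state to any fixed accuracy. A useful lower bound must therefore explain why training cannot *find* such parameters.

### 1.1 Contributions

We answer this question for the partially-trainable ansatz with a Pauli generator, as $d\to\infty$ with $p/2d\to\gamma\in(0,1)$. Each claim holds with probability tending to one.

1. *No optimizer with a budget of $d^{1/4}$ matrix–vector products per layer exceeds fidelity $F_\star(\gamma)+o(1)$.* The optimizer may know the Hamiltonian and its ground state, use unlimited computation, and move arbitrarily in parameter space (Section 3).
2. *Perturbed gradient descent on the infidelity attains $F_\star(\gamma)-o(1)$ in polylogarithmically many steps.* Consequently $F_\star$ is also the optimal energy approximation ratio for a broad class of Hamiltonians (Section 4).
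3. *The ansatz is nevertheless expressive enough.* It contains states of fidelity $1-o(1)$ (Section 5).

The first claim is the main result. The other two show that it is sharp and that it is a limit on training.

### 1.2 The fidelity threshold

**Theorem 1.1 (informal; see Theorems 3.5 and 4.3).** *For Pauli rotations between Haar-random layers, with $p/2d\to\gamma\in(0,1)$, the best fidelity obtainable with $d^{1/4}$ matrix–vector products per layer converges to*

$$F_\star(\gamma)=\sin^2\!\Big(\arcsin\sqrt\gamma+\sqrt{\gamma(1-\gamma)}\Big).\tag{1.1}$$

Inverting (1.1) gives the asymptotic number of parameters that is necessary and sufficient for each accuracy.

| Target fidelity | 0.5 | 0.9 | 0.99 | 0.999 | $\to1$ |
|---|---|---|---|---|---|
| $p/d$ (rounded) | 0.33 | 0.93 | 1.47 | 1.74 | $\to2$ |

For small $\gamma$ we have $F_\star\sim4\gamma$. Near the critical point, $1-F_\star\sim\frac49(1-\gamma)^3$.

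**Overview of techniques.** We cut the circuit into blocks and track the part of each block that the optimizer has connected to its neighbors.

- **Loss from unexplored directions.** Every useful setting of a block lies at some distance $\sigma$ from one of a limited number of centers. On the explored subspaces it acts like that center multiplied by $e^{-\sigma^2/2}$.
- **Gain from new information.** The same displacement lets the optimizer exploit the answer to its next request. The gain is proportional to $\sigma$, with a constant that we compute exactly.
- **Corrections.** In the analysis we cancel each gain by a small correction to the block. Successive corrections are nearly orthogonal, so holding their total size at $r$ costs an angle of only $\gamma\sigma^2/2r$.
- **Balance.** For $r=\sqrt{\gamma(1-\gamma)}$, the loss exceeds this cost whenever the corrected amplitude is above $\sqrt\gamma$. Removing the corrections adds an angle of at most $r$. These are the two terms in (1.1).

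**Relation to barren plateaus.** Barren plateaus [11] make gradients expensive to estimate. Our optimizers receive exact answers, so the barrier here remains at unlimited measurement precision.

### 1.3 Future work

The proofs use Haar-random layers and a generator satisfying $H^2=I$. They do not cover structured or fully-trainable circuits, or queries made in superposition. The exponent $1/4$ is not optimized, although some limit is necessary: $d$ products per layer reveal the whole circuit. Attainment is proved for the infidelity loss and with random perturbations. We do not determine the value reached by unperturbed gradient descent, or by gradient descent on the energy of a general Hamiltonian.

### 1.4 Related work

On the over-parameterized side, a recent report [3] lowers the sufficient count of [1] and notes that exact convergence with a periodic generator needs $2d-2$ parameters. Wiedmann et al. [4] give convergence criteria for locally surjective parameterizations, which excludes our regime.

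The closest work on the under-parameterized side is by Anschuetz [7, 9] and Anschuetz and Kiani [8], with a recent numerical study in [10]. These papers relate variational losses to Wishart random fields and compute expected distributions of local minima. In [7] the minima occupy a band bounded by a Hessian edge condition. Such counts do not bound what an adaptive optimizer can find. The statistical-query bounds of [8] concern noisy oracles.

The picture of optimization stopping where the Hessian becomes marginal comes from spin glasses [12]. Sellke [13] proved it for Langevin dynamics in pure spherical models. Our Section 4 follows the strategy of Subag [14] and Sellke of controlling the Hessian at all points simultaneously. Sharp hardness results for Lipschitz algorithms are known for spin glasses [15], random polynomial equations [16] and projection pursuit [17]. Our bound concerns a product of Haar unitaries and assumes no stability of the algorithm.

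Matrix–vector query lower bounds were developed for eigenvector problems in [18]. Conditioning on previous products is also the basis of Bolthausen's analysis of the TAP iteration [19], and our corrections are analogous to its Onsager term. Lemma 2.3 is a crude random-matrix version of Haagerup's inequality [20]. The limit law in Lemma 4.1 is a variant of the free generalized tangent law of Ejsmont and Lehner [21].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$. Positive constants $c,C$ may depend on $\gamma$ and on fixed accuracy parameters. "With high probability" means with probability tending to one, and $d$ is always taken large enough.

### 2.1 The ansatz and the optimizers

**Definition 2.1 (partially-trainable ansatz [1]).** Let $H$ be Hermitian with $H^2=I$ and $\operatorname{tr}H=0$, for example a non-identity Pauli string. For independent Haar unitaries $U_0,\dots,U_p$ and a unit vector $\Phi$, set

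$$U(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0,\qquad\Psi(\theta)=U(\theta)\Phi .$$

Throughout, $p/2d\to\gamma\in(0,1)$. The input $\Phi$, the target state $\Psi^\star$ and all Hamiltonians are fixed before the layers are drawn. We write $f(\theta)=\langle\Psi^\star,\Psi(\theta)\rangle$ and $F=|f|^2$. The infidelity $1-F$ is the VQE loss of the Hamiltonian $I-\Psi^\star\Psi^{\star\dagger}$.

**Definition 2.2 ($T$-query optimizer).** A $T$-query optimizer is a randomized algorithm that knows everything except $U_0,\dots,U_p$. It may request $U_lu$ or $U_l^\dagger u$ for adaptively chosen $l$ and $u\in\mathbb C^d$, at most $T$ times for each $l$. It then outputs $\hat\theta\in\mathbb R^p$.

One request per layer gives the full vector $\Psi(\theta)$. Two give the exact gradient of any differentiable function of $\Psi(\theta)$, by backpropagation. A constant number give a Hessian–vector or Fisher–vector product. The model therefore includes gradient descent, momentum methods, Adam and restarts, within the stated budget.

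We use the group $U(d)$, whereas [1] uses $SU(d)$. The results are the same for both. Global phases do not affect fidelities, and fewer than $d$ answers per layer have the same law under both groups.

Fix $\theta$ and let $V_l=U_pe^{-i\theta_pH}\cdots e^{-i\theta_{l+1}H}U_l$. Then $V_0,\dots,V_p$ are independent Haar unitaries and $U(\theta)=V_0$. Put $H_l=V_lHV_l^\dagger$ and $A_l=-iH_l$. For $E=\{l_1<\dots<l_q\}$ write $A_E=A_{l_q}\cdots A_{l_1}$. Since $A_l^2=-I$,

$$U(\theta+y)U(\theta)^\dagger=e^{y_pA_p}\cdots e^{y_1A_1}=\sum_E\Big(\prod_{l\in E}\sin y_l\prod_{l\notin E}\cos y_l\Big)A_E.\tag{2.1}$$

We denote the coefficient of the identity by $\rho(y)=\prod_l\cos y_l$.

### 2.2 Probabilistic tools

**Concentration** [22]. Let $g$ be a real function of independent Haar unitaries that is $1$-Lipschitz for the $\ell_2$-sum of Frobenius distances. Then

$$\Pr[|g-\mathbb Eg|>t]\le2e^{-cdt^2}.\tag{2.2}$$

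The same holds for a uniform unit vector in a subspace of dimension at least $d/2$.

**Gaussian matrices** [23, Theorem 4.1.1]. A $d\times d$ matrix $Z$ with centered jointly Gaussian entries satisfies

$$\mathbb E\|Z\|\le\sqrt{2\log(2d)}\,\max\{\|\mathbb EZZ^\dagger\|,\|\mathbb EZ^\dagger Z\|\}^{1/2}.\tag{2.3}$$

**Nets.** A subset of a ball of radius $d^{O(1)}$ in $\mathbb R^n$ contains a $d^{-10}$-net of size $e^{O(n\log d)}$. We call this a *fine net*. Angles can be restricted to $[0,2\pi]$ by periodicity.

The next lemma is proved in Appendix A.1.

**Lemma 2.3.** *There is an absolute constant $C_0$ with the following property. For fixed coefficients $X=(X_E)$ indexed by the $q$-element subsets of $\{1,\dots,n\}$, and $t\ge1$,*

$$\Big\|\sum_EX_EA_E\Big\|\le(C_0\sqrt t)^q|X|$$

*except with probability at most $\min\{2^n,(n+1)^q\}e^{-td}$.*

## 3 A fidelity barrier for query-limited optimizers

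Fix $T\le d^{1/4}$ and a projector $\Pi$ of rank $o(d)$. We bound $|\Pi\Psi(\hat\theta)|$. The fidelity corresponds to $\Pi=\Psi^\star\Psi^{\star\dagger}$.

**Notation and definitions.** We use

$$m=\lceil d^{1/20}\rceil,\quad k=\lceil p/m\rceil,\quad\varepsilon=\frac1{\log d},\quad\Lambda=d^{3/5},\quad\eta=\frac{m\Lambda\log^2d}d,\quad r=\sqrt{\gamma(1-\gamma)}.$$

Thus $mk/2d\to\gamma$, $\Lambda=o(k)$ and $mT\eta=o(1)$. For $\sigma\ge0$ let $\hat\sigma=\min\{\sigma,1\}$. All $o(\cdot)$ terms are uniform in the angles, in $\sigma$ and in the history of requests.

*Blocks.* Divide the rotations into $m$ consecutive blocks of length $k$ or $k-1$. We write $k$ for both lengths. Then

$$U(\theta)=W_mG_m(\theta^{(m)})W_{m-1}\cdots W_1G_1(\theta^{(1)})W_0,$$

where the $W_b$ are the frozen layers at the block boundaries. We reveal all other layers to the optimizer, so each function $G_b$ is known. We also make the optimizer finish by computing $\Psi(\hat\theta)$, at the cost of one more request per layer.

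*Explored subspaces.* At any time, $W_b$ is known as a unitary map from a subspace $\mathcal O_b$ onto a subspace $\mathcal I_{b+1}$, of dimension at most $T+1$. Put $\bar W_b=W_bP_{\mathcal O_b}$. After orthogonalizing and discarding redundant requests, each request has one of two forms.

- A *forward* request chooses a unit $u\perp\mathcal O_b$. Given the past, the answer $v=W_bu$ is a uniform unit vector in $\mathcal I_{b+1}^\perp$, and $\bar W_b$ gains the term $vu^\dagger$.
- A *backward* request chooses a unit $u\perp\mathcal I_{b+1}$. The answer $v=W_b^\dagger u$ is a uniform unit vector in $\mathcal O_b^\perp$, and $\bar W_b$ gains the term $uv^\dagger$.

Both statements follow from the invariance of Haar measure. The explored part of block $b$ is the contraction

$$S_b(x)=P_{\mathcal O_b}G_b(x)P_{\mathcal I_b}.$$

*Corrections.* For a contraction $S:\mathcal I\to\mathcal O$ and linear maps $X,\Delta:\mathcal I\to\mathcal O$, define

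$$Q_S(X)=(1+\varepsilon)\|X\|_F^2-\operatorname{Re}\operatorname{tr}\big((S^\dagger X)^2\big),\qquad\|\Delta\|_S=\max_{Q_S(X)\le1}\operatorname{Re}\operatorname{tr}(X^\dagger\Delta).$$

We have $\varepsilon\|X\|_F^2\le Q_S(X)\le3\|X\|_F^2$, so $\|\cdot\|_S$ is a norm over the reals and $\|\Delta\|\le2\|\Delta\|_S$. Informally, it measures the rotation needed to change the compression $S$ of a unitary by $\Delta$.

A tuple $\Delta=(\Delta_1,\dots,\Delta_m)$ is *admissible* for $\theta$ if $\|\Delta_b\|_{S_b}\le r/m$ for all $b$, where $S_b=S_b(\theta^{(b)})$.

*The potential.* Call forward requests to $W_m$ and backward requests to $W_0$ *outer*. Let $\tilde W_m,\tilde W_0$ be $\bar W_m,\bar W_0$ with the terms from outer requests omitted. Define

$$a(\theta,\Delta)=\big|\Pi\tilde W_m(S_m+\Delta_m)\bar W_{m-1}\cdots\bar W_1(S_1+\Delta_1)\tilde W_0\Phi\big|,\qquad\mathcal A=\sup_\theta\min_{\Delta\text{ admissible}}a(\theta,\Delta).$$

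Before the first request, $\mathcal A=0$.

**Main elements of the proof.** Section 3.1 defines when a block is *regular*. With high probability all blocks are regular, and this event does not involve the $W_b$.

**1. The explored part of a block has few essentially different settings.**

**Lemma 3.1.** *Let $G$ be a regular block, let $\mathcal I,\mathcal O$ have dimension at most $T+1$, and put $S(x)=P_{\mathcal O}G(x)P_{\mathcal I}$. There is a list of at most $e^\Lambda$ pairs $(\bar x,\sigma)$ such that every $x$ with $\|S(x)\|\ge\varepsilon$, after a shift by an element of $\pi\mathbb Z^k$, satisfies*

$$|x-\bar x|\le(1+o(1))\sigma+d^{-3},\tag{3.1}$$

$$\|S(x)-e^{-\sigma^2/2}S(\bar x)\|\le o(1)\hat\sigma^2+d^{-2}\tag{3.2}$$

*for some pair on the list.*

**2. A new answer can be exploited only in proportion to $\sigma$.**

**Lemma 3.2.** *In the setting of Lemma 3.1, let $v$ be a uniform unit vector in $\mathcal I^\perp$ and put $z(x)=P_{\mathcal O}G(x)v$. With probability at least $1-e^{-\Lambda}$:*

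*(i) $|z(x)|^2\le C\log d/m$ for all $x$;*

*(ii) $m|z(x)|^2\le(\gamma+o(1))\sigma^2+\eta$ for every listed pair with $\sigma\le\varepsilon$ and every $x$ satisfying (3.1).*

*The same holds for $P_{\mathcal I}G(x)^\dagger v$ with $v$ uniform in $\mathcal O^\perp$.*

**3. Corrections add in square and act like rotations.**

**Lemma 3.3.** *Let $S$ and $S'$ be contractions.*

*(i) If they have the same domain and target, then $\|\Delta\|_{S'}\le(1+\|S-S'\|/\varepsilon)\|\Delta\|_S$.*

*(ii) If $S$ is the compression of $S'$ to a smaller domain or target, then every $\Delta$ is the compression of some $\Delta'$ with $\|\Delta'\|_{S'}=\|\Delta\|_S$.*

*(iii) If $S'=S+zv^\dagger$ on $\mathcal I\oplus\mathbb Cv$, where $v\perp\mathcal I$ is a unit vector and $|z|\le\varepsilon/2$, then*

$$\|\Delta-zv^\dagger\|_{S'}^2\le(1+4|z|^2/\varepsilon^2)\|\Delta\|_S^2+|z|^2.$$

*(iv) Let $s^2=1+3\sqrt\varepsilon$. Suppose $\Delta''$ is admissible for $\theta$, and $\Delta'$ differs from it only in block $b$, with $\|\Delta_b'-\Delta_b''\|_{S_b}\le h$. Then $a''=a(\theta,\Delta'')$ satisfies $a''<s$ and*

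$$a''\le a(\theta,\Delta')+h\sqrt{s^2-(a'')^2}.$$

**4. Above $\sqrt\gamma$, a request barely increases the potential.**

**Lemma 3.4.** *Fix $a_0\in(\sqrt\gamma,1)$ and assume all blocks are regular. Given the past, with probability at least $1-e^{-\Lambda}$ the next request increases $\max\{\mathcal A,a_0\}$ by at most $C\eta$.*

**5. Main result.**

**Theorem 3.5.** *Consider the ansatz of Definition 2.1 with $p/2d\to\gamma\in(0,1)$. Let $\Pi$ be a deterministic projector of rank $o(d)$ and let $T\le d^{1/4}$. For every $\delta>0$, uniformly over $T$-query optimizers,*

$$\Pr\big[\,|\Pi\Psi(\hat\theta)|^2>F_\star(\gamma)+\delta\,\big]\longrightarrow0.$$

### 3.1 The structure of a block

Set

$$\zeta=d^{-1/100},\quad\xi=6\sqrt\zeta,\quad J=\lceil1/\zeta\rceil,\quad J_0=\lceil\log^4d\rceil,\quad R^2=4\log J_0+\pi^2/4.$$

Note that $e^{CR^2}$ is polylogarithmic in $d$ for every constant $C$.

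A *$\sigma$-star* is a family $y_1,\dots,y_J\in\mathbb R^k$ with

$$\sum_jy_j=0,\qquad\big||y_j|-\sigma\big|\le\xi\sigma,\qquad\|y_j\|_\infty\le\xi\sigma,\qquad|\langle y_i,y_j\rangle|\le\xi\sigma^2\quad(i\ne j).$$

Points $x,x'$ are *separated at $l$*, for $1\le l<k$, if both $|\rho(x_{\le l}-x'_{\le l})|$ and $|\rho(x_{>l}-x'_{>l})|$ are at most $1/J_0$.

A block $G$ is *regular* if it has the following three properties.

- **(R1)** For all $x$ and $|y|\le1$, $\ \|G(x+y)-G(x)-DG(x)[y]\|\le C|y|^2+d^{-3}$.
- **(R2)** For all $x$ and every $\sigma$-star with $\sigma\le R$, $\ \big\|\frac1J\sum_jG(x+y_j)-e^{-\sigma^2/2}G(x)\big\|\le\sqrt\xi\,\hat\sigma^2+d^{-3}$.
- **(R3)** If $x_1,\dots,x_{J_0}$ are pairwise separated at a common $l$, then $\big\|\frac1{J_0}\sum_jG(x_j)\big\|\le\varepsilon/2$.

Appendix A.2 shows that all $m$ blocks are regular with high probability.

*Proof of Lemma 3.1.* Partition $\{x:\|S(x)\|\ge\varepsilon\}$ into $e^{O((T+1)^2\log d)}$ cells, on each of which $S$ varies by at most $d^{-3}$. Fix one cell.

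*Step 1: covering by balls of radius $R$.* For each $1\le l<k$, choose a maximal family $\mathcal M_l$ of points of the cell that are pairwise separated at $l$. Any average of $G$ over points of the cell has norm at least $\varepsilon-d^{-3}$. Hence (R3) gives $|\mathcal M_l|<J_0$.

If $y\in[-\pi/2,\pi/2]^n$, then $|\rho(y)|\le e^{-|y|^2/2}$. By maximality, each $x$ in the cell therefore satisfies at least one of two alternatives at each $l$, with distances taken modulo $\pi$:

- its prefix $x_{\le l}$ is within $\sqrt{2\log J_0}$ of the prefix of a member of $\mathcal M_l$;
- its suffix $x_{>l}$ is within $\sqrt{2\log J_0}$ of the suffix of a member of $\mathcal M_l$.

Regard the prefix alternative as true at $l=0$ and the suffix alternative as true at $l=k$. Take the largest $l<k$ at which the prefix alternative holds. The suffix alternative then holds at $l+1$. So $x$ is within $R$, modulo $\pi$, of a point formed from a prefix in $\mathcal M_l$, a zero in position $l+1$, and a suffix in $\mathcal M_{l+1}$. There are at most $kJ_0^2$ such points.

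Shift each $x$ into the corresponding ball. A shift by $\pi\mathbb Z^k$ multiplies $G$ by a sign, so we also split according to that sign. This gives at most $2kJ_0^2$ pieces. Each lies in a ball of radius $R$, and $S$ varies by at most $d^{-3}$ on each.

*Step 2: finding a star or shrinking the ball.* Suppose a piece lies in a ball of radius $\sigma\le R$, and use coordinates $y$ centered at that ball. Consider the points of the piece with

$$|y|^2\ge(1-\zeta^2)\sigma^2,\qquad\|y\|_\infty\le\zeta\sigma.$$

Among them, greedily select $y_1,y_2,\dots$ with $|\langle y_i,y_j\rangle|\le\zeta\sigma^2$ for $i\neq j$.

If $J$ points are found, their mean has norm at most $\sqrt{2\zeta}\,\sigma$. Subtracting the mean produces a $\sigma$-star. Let $\bar x$ be the mean in the original coordinates, and put $(\bar x,\sigma)$ on the list. Every $x$ in the piece satisfies $|x-\bar x|\le(1+\xi)\sigma$. Also $S(x)$ is within $d^{-3}$ of the average of $S$ over the selected points, so (R2) gives (3.2).

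Otherwise, every point of the piece has $|y|^2<(1-\zeta^2)\sigma^2$, or has $|\langle y,w\rangle|>\zeta\sigma^2$ where $w$ is a selected point or $\sigma$ times a coordinate vector. In the second case, one choice of sign gives

$$|y\mp\zeta w|^2\le\sigma^2-2\zeta^2\sigma^2+\zeta^2\sigma^2=(1-\zeta^2)\sigma^2.$$

The piece thus splits into at most $2k+2J+1$ pieces in balls of radius $\sqrt{1-\zeta^2}\,\sigma$. Repeat the procedure on each of them.

After $O(\zeta^{-2}\log d)$ rounds, any remaining radius is below $d^{-3}$. We then list the center with $\sigma=0$, and (3.2) holds because $G$ is $\sqrt k$-Lipschitz. The logarithm of the total number of pairs is $O(d^{1/2}\log d+\zeta^{-2}\log^2d)$, which is at most $\Lambda$. ∎

*Proof of Lemma 3.2.* Part (i) follows from (2.2) applied to $\operatorname{Re}\langle u,G(x)v\rangle$, with fine nets of $x$ and of the unit vectors $u\in\mathcal O$. These nets have size $e^{O(k\log d)}$.

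For (ii), expand $G(\bar x+y)$ by (R1) and bound the three terms simultaneously for all listed pairs.

The constant term satisfies $|P_{\mathcal O}G(\bar x)v|\le C\sqrt{\Lambda/d}$, by (2.2) and a union bound.

For the linear term, let $B_uv=(\operatorname{Re}\langle u,\partial_lG(\bar x)v\rangle)_{l\le k}$ for a unit $u\in\mathcal O$. Each $\partial_lG$ is unitary, so

$$\mathbb E|B_uv|^2\le\frac k{2(d-T-1)}.$$

Property (R1) at $|y|=1$ gives $\|DG(\bar x)[y]\|\le C|y|$, so $v\mapsto|B_uv|$ is $C$-Lipschitz. A union bound over the list and a fine net of $u$ now gives

$$|P_{\mathcal O}DG(\bar x)[y]v|\le|y|\sup_u|B_uv|\le(1+o(1))\,|y|\sqrt{k/2d},$$

because the deviation $C\sqrt{\Lambda/d}$ is $o(\sqrt{k/d})$.

The remainder is an operator of norm $O(\sigma^2+d^{-3})$. The argument for (i), with a further union over the list, bounds its contribution by $C\sigma^2\sqrt{k\log d/d}+d^{-2}$. Since $\sigma\le1/\log d$, the first term is $o(1)\sigma\sqrt{k/d}$.

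Altogether $|z|\le(1+o(1))\sigma\sqrt{k/2d}+C\sqrt{\Lambda/d}$. Part (ii) follows from $(\alpha_1+\alpha_2)^2\le(1+\varepsilon)\alpha_1^2+(1+1/\varepsilon)\alpha_2^2$. The adjoint statement has the same proof. ∎

### 3.2 The geometry of corrections

*Proof of Lemma 3.3.* (i) We have $|Q_S(X)-Q_{S'}(X)|\le2\|S-S'\|\|X\|_F^2$. Hence $Q_S\le(1+2\|S-S'\|/\varepsilon)Q_{S'}$. Pass to the dual norms.

(ii) The form $Q_{S'}$ agrees with $Q_S$ on maps supported on the smaller spaces. Apply the Hahn–Banach theorem.

(iii) Write a test map as $X+wv^\dagger$ with $Xv=0$. Then $(X+wv^\dagger)S'^\dagger=XS^\dagger+wz^\dagger$, so

$$\begin{aligned}Q_{S'}(X+wv^\dagger)&\ge Q_S(X)+(1+\varepsilon-|z|^2)|w|^2-2|z|\,\|X\|_F\,|w|\\&\ge(1-2|z|^2/\varepsilon^2)\,Q_S(X)+|w|^2.\end{aligned}$$

The second line uses $2|z|\|X\|_F|w|\le\frac\varepsilon2|w|^2+\frac2\varepsilon|z|^2\|X\|_F^2$. Pass to the dual norms.

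(iv) We first show that admissible factors are almost contractions. For unit vectors $u,u'$, let $\mu=\langle u',S_bu\rangle$. Since $|\mu|\le1$,

$$Q_{S_b}(u'u^\dagger)=1+\varepsilon-\operatorname{Re}(\mu^2)\le\varepsilon+4(1-\operatorname{Re}\mu).$$

Therefore

$$\operatorname{Re}\langle u',(S_b+\Delta_b'')u\rangle\le\operatorname{Re}\mu+\frac rm\Big(\sqrt\varepsilon+2\sqrt{1-\operatorname{Re}\mu}\Big)\le1+\frac{\sqrt\varepsilon}m+\frac1{m^2}.$$

The product of the norms of any set of admissible factors is thus at most $e^{\sqrt\varepsilon+1/m}<s$.

Now write $a''=\langle\chi,(S_b+\Delta_b'')\psi\rangle$. Here $\psi$ is the vector entering block $b$, and $\chi$ is obtained by propagating backward a unit vector that attains the norm defining $a''$. We have $|\chi||\psi|\le e^{\sqrt\varepsilon+1/m}$ and $\langle\chi,S_b\psi\rangle=a''+O(1/m)$. Hence

$$Q_{S_b}(\chi\psi^\dagger)=(1+\varepsilon)|\chi|^2|\psi|^2-\operatorname{Re}\big(\langle\chi,S_b\psi\rangle^2\big)\le s^2-(a'')^2.$$

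Finally, $a(\theta,\Delta')\ge\operatorname{Re}\langle\chi,(S_b+\Delta_b')\psi\rangle\ge a''-h\,Q_{S_b}(\chi\psi^\dagger)^{1/2}$. ∎

### 3.3 The effect of one request

*Proof of Lemma 3.4.* An outer request enlarges one subspace of the first or last block and leaves $\tilde W_0,\tilde W_m$ unchanged. Extending the correction by Lemma 3.3(ii) preserves $a$, so $\mathcal A$ does not increase.

Consider a forward request to $W_b$ with $b<m$. It adds $u$ to $\mathcal O_b$ and the random vector $v$ to $\mathcal I_{b+1}$. The backward case is the same, with adjoints taken and the roles of the two blocks exchanged.

Write $S=S_{b+1}$ for the compression before the request. Form its list by Lemma 3.1, and assume the conclusions of Lemma 3.2. After the request the compression is $S'(x)=S(x)+z(x)v^\dagger$. Let $\bar a$ be the value of $\max\{\mathcal A,a_0\}$ before the request.

Fix any $\theta$, and put $x=\theta^{(b+1)}$ and $z=z(x)$. We must find an admissible correction with amplitude at most $\bar a+C\eta$.

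If $\|S(x)\|<\varepsilon$, then $\|S'(x)\|=o(1)$ and the zero correction works. Otherwise choose $(\bar x,\sigma)$ by Lemma 3.1. The shift of $x$ is harmless, since it changes only a sign and $Q_{-S}=Q_S$. Let $\bar\theta$ be $\theta$ with $x$ replaced by $\bar x$. Before the request, there is a $\Delta$ admissible for $\bar\theta$ with $a(\bar\theta,\Delta)\le\bar a$.

*Cancelling the new column.* Define $\Delta'$ by extending $\Delta_b$ through Lemma 3.3(ii), setting $\Delta'_{b+1}=\Delta_{b+1}-zv^\dagger$, and keeping the other blocks. Then

$$S'(x)+\Delta'_{b+1}=S(x)+\Delta_{b+1}.$$

This map annihilates $v$. So neither the new term of $\bar W_b$ nor the new row of block $b$ contributes to the product. By (3.2) and $\|\Delta_{b+1}\|=O(1/m)$, the map is within $o(1)\hat\sigma^2+d^{-2}$ of $e^{-\sigma^2/2}(S(\bar x)+\Delta_{b+1})$. Thus, after the request,

$$a(\theta,\Delta')\le e^{-\sigma^2/2}\bar a+o(1)\hat\sigma^2+\eta\le\bar a-a_0(1-e^{-\sigma^2/2})+o(1)\hat\sigma^2+\eta.\tag{3.3}$$

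*Restoring admissibility.* Let $\omega=\|S(x)-S(\bar x)\|\le2\hat\sigma^2+d^{-2}$. Lemma 3.3(i) and (iii) give

$$\|\Delta'_{b+1}\|_{S'(x)}^2\le\Big(\frac rm\Big)^2(1+\omega/\varepsilon)^2+(1+o(1))|z|^2.$$

If this norm exceeds $r/m$, rescale $\Delta'_{b+1}$ to have norm $r/m$. Call the resulting admissible tuple $\Delta''$. The rescaling moves the correction by

$$h\le\frac{r\omega}{m\varepsilon}+(1+o(1))\min\Big\{|z|,\frac{m|z|^2}{2r}\Big\}.\tag{3.4}$$

The first term is at most $o(1)\hat\sigma^2+\eta$.

If $a''=a(\theta,\Delta'')\le a_0$, we are done. Otherwise $s^2-(a'')^2\le1-\gamma$, and Lemma 3.3(iv) with (3.3) gives

$$a''\le\bar a-a_0(1-e^{-\sigma^2/2})+h\sqrt{1-\gamma}+o(1)\hat\sigma^2+\eta.$$

If $\sigma>\varepsilon$, then $|z|=o(1)\hat\sigma^2$ by Lemma 3.2(i). Since $1-e^{-\sigma^2/2}\ge\hat\sigma^2/3$, we get $a''\le\bar a+C\eta$.

If $\sigma\le\varepsilon$, insert Lemma 3.2(ii) into (3.4). Because $\gamma\sqrt{1-\gamma}/r=\sqrt\gamma$,

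$$a''\le\bar a-\big(a_0-\sqrt\gamma-o(1)\big)\frac{\sigma^2}2+C\eta\le\bar a+C\eta.\qquad∎$$

### 3.4 Proof of Theorem 3.5

Choose $a_0>\sqrt\gamma$ with $\arcsin a_0+r<\pi/2$. This is possible because $\arcsin\sqrt\gamma+\sqrt{\gamma(1-\gamma)}$ increases strictly to $\pi/2$ as $\gamma\uparrow1$.

There are at most $(m+1)(T+1)$ requests to the boundary layers. By Lemma 3.4 and $mT\eta=o(1)$, the final potential satisfies $\mathcal A\le a_0+o(1)$ with high probability.

Take an optimal correction for $\hat\theta$ and set its blocks to zero one at a time. Lemma 3.3(iv) and the convexity of $\arcsin$ on $[0,1)$ show that each step increases $\arcsin(a/s)$ by at most $r/m$. Hence

$$a(\hat\theta,0)\le\sin(\arcsin a_0+r)+o(1).\tag{3.5}$$

It remains to restore the outer requests. The optimizer's last pass ensures that

$$\Psi(\hat\theta)=\bar W_mS_m\bar W_{m-1}\cdots S_1\bar W_0\Phi.$$

Let $v_1,v_2,\dots$ be the answers to the forward requests to $W_m$. By (2.2), with high probability $\langle v_i,\Pi v_i\rangle=o(1)$ for all $i$, and $|\langle v_i,\Pi v_j\rangle|\le\log d/\sqrt d$ for $i\ne j$. There are at most $d^{1/4}+1$ such vectors, so this Gram matrix has norm $o(1)$. Therefore $\|\Pi(\bar W_m-\tilde W_m)\|=o(1)$.

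Similarly, each answer to a backward request to $W_0$ has overlap at most $\log d/\sqrt d$ with $\Phi$, so $|(\bar W_0-\tilde W_0)\Phi|=o(1)$. Thus $|\Pi\Psi(\hat\theta)|\le a(\hat\theta,0)+o(1)$. Combine this with (3.5) and take $a_0$ close enough to $\sqrt\gamma$. ∎

## 4 Attaining the threshold

Put

$$\alpha_\star=\arccos\sqrt\gamma-\sqrt{\gamma(1-\gamma)}=\max_{w>0}\big(\arctan(w/\gamma)-w\big),\tag{4.1}$$

so that $F_\star=\cos^2\alpha_\star$. Where $f\ne0$, define $K(\theta)=-\operatorname{Re}(\bar f\,\nabla^2f)/|f|$. Differentiating $F=|f|^2$ twice gives

$$\nabla^2(1-F)\preceq2\sqrt F\,K.\tag{4.2}$$

At a fixed $\theta$, choose the phase of the target so that $\Psi^\star=\cos\alpha\,\Psi+\sin\alpha\,\Psi^\perp$, with $\Psi^\perp$ a unit vector orthogonal to $\Psi=\Psi(\theta)$. By (2.1),

$$K_{ll}=\cos\alpha,\qquad K_{ll'}=K_{l'l}=\operatorname{Re}\langle H_l\Psi^\star,H_{l'}\Psi\rangle\quad(l'<l).\tag{4.3}$$

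The $H_l$ are independent of $\Psi$, so we may condition on $\Psi$ and treat $\alpha$ as deterministic.

**Lemma 4.1.** *If the angle converges to $\alpha\in(\alpha_\star,\pi/2]$, the expected spectral distribution of $K$ converges weakly to a law that gives positive mass to $(-\infty,0)$.*

**Lemma 4.2.** *Fix $\delta>0$. With high probability, the following hold for all $\theta$.*

*(i) The derivatives of $f$ and $F$ of orders one to three have norm at most $\beta=\log^4d$.*

*(ii) If $d^{-2}\le F(\theta)\le F_\star-\delta$, then $\lambda_{\min}(\nabla^2(1-F))\le-c\sqrt{F(\theta)}$.*

**Theorem 4.3.** *Consider the ansatz of Definition 2.1 with $p/2d\to\gamma\in(0,1)$. Starting from $\theta=0$, run $\lceil\log^6d\rceil$ steps of gradient descent on $1-F$ with step size $1/\beta$. Then run the perturbed gradient descent of [24] with tolerance $\log^{-30}d$. With high probability this uses $\mathrm{polylog}(d)$ evaluations of the loss and its gradient. The output satisfies $F(\hat\theta)\to F_\star(\gamma)$ in probability.*

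### 4.1 The spectrum of the Hessian

*Proof of Lemma 4.1. Step 1: Gaussian replacement.* Project $H_l\Psi$ and $H_l\Psi^\perp$ onto $\{\Psi,\Psi^\perp\}^\perp$. The resulting pair is unitarily invariant. By polar decomposition, it is a uniform two-frame times the square root of its Gram matrix.

The same is true of a pair $(a_l,b_l)$ of independent $N(0,I_D/D)$ vectors in $\mathbb R^D=\mathbb C^{d-2}$, where $D=2d-4$. Couple the two frames. With high probability, all these Gram matrices are $I_2+O(\log d/\sqrt d)$. Inner products of Gaussian vectors with different indices $l$, and the discarded components, are $O(\log d/\sqrt d)$.

Each entry of $K$ is therefore within $O(\log^2d/d)$ of the corresponding entry of the symmetric matrix

$$\tilde K_{ll}=\cos\alpha,\qquad\tilde K_{ll'}=\langle\cos\alpha\,a_l+\sin\alpha\,b_l,\ a_{l'}\rangle_{\mathbb R^D}\quad(l'<l).$$

By the Hoffman–Wielandt inequality, changes of Frobenius norm $o(\sqrt p)$ do not affect the limit. So it suffices to treat $\tilde K$, with the angle replaced by its limit.

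*Step 2: diagonalizing the order of the gates.* Let $t_l=l/p$ and consider the kernel

$$\mathcal K(t,t')=\begin{pmatrix}\cos\alpha&\sin\alpha\,\mathbf 1_{t<t'}\\\sin\alpha\,\mathbf 1_{t'<t}&0\end{pmatrix}$$

on $L^2([0,1];\mathbb R^2)$. For $l\ne l'$,

$$\tilde K_{ll'}=\sum_{i=1}^D(a_{li},b_{li})\,\mathcal K(t_l,t_{l'})\,(a_{l'i},b_{l'i})^{\mathsf T}.$$

Let $\omega_j=\alpha+j\pi$ for $j\in\mathbb Z$. Direct integration shows that the functions $(\cos\omega_jt,\sin\omega_jt)$ are orthonormal eigenfunctions, with eigenvalues $\kappa_j=\sin\alpha/\omega_j$. They exhaust the nonzero spectrum, because $\sum_j\kappa_j^2=1$ is the squared Hilbert–Schmidt norm of $\mathcal K$. Also $\sum_j\kappa_j=\cos\alpha$, summing symmetrically.

Let $Y_j$ have columns $\cos(\omega_jt_l)a_l+\sin(\omega_jt_l)b_l$, and put $K^{(N)}=\sum_{|j|\le N}\kappa_jY_j^{\mathsf T}Y_j$. Computing second moments entry by entry gives

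$$\lim_{d\to\infty}\frac1p\mathbb E\|\tilde K-K^{(N)}\|_F^2=\gamma\sum_{|j|>N}\kappa_j^2+\Big(\cos\alpha-\sum_{|j|\le N}\kappa_j\Big)^2,\tag{4.4}$$

which tends to zero as $N\to\infty$.

*Step 3: moments.* Expand $p^{-1}\mathbb E\operatorname{tr}(K^{(N)})^q$ by Wick's formula. As for a Wishart matrix, the surviving terms are walks that traverse each edge of a bipartite tree of row and column indices twice. They correspond to non-crossing partitions of the $q$ visits to row vertices.

Each such visit carries a label $j$. An edge from a row vertex to column $l$ has weight $D^{-1}\cos((j-j')\pi t_l)$, where $j,j'$ label the two visits using that edge.

Root the tree at a column vertex and take a deepest row vertex. Its children are leaves. Averaging over their positions $t_l$ forces all labels at this vertex to agree, since $\int_0^1\cos((j-j')\pi t)\,dt=\mathbf 1_{j=j'}$. The cosine on its parent edge is then $1$. Delete the vertex and its children, and repeat. This yields

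$$\lim_{d\to\infty}\frac1p\mathbb E\operatorname{tr}(K^{(N)})^q=\sum_{\mathcal P\in NC(q)}\ \prod_{V\in\mathcal P}\Big(\gamma^{|V|-1}\sum_{|j|\le N}\kappa_j^{|V|}\Big).$$

These moments are bounded by $C^q$ uniformly in $N$. Together with (4.4), this shows that $K$ has a compactly supported limit law $\nu$ with free cumulants $\gamma^{q-1}\sum_j\kappa_j^q$. Its $R$-transform is

$$\mathcal R(g)=\sum_j\frac{\kappa_j}{1-\gamma\kappa_jg}=\sin\alpha\,\cot(\alpha-\gamma g\sin\alpha).$$

*Step 4: negative spectrum.* The Cauchy transform $g(\lambda)=\int(\lambda-x)^{-1}d\nu(x)$ satisfies $\lambda=1/g+\mathcal R(g)$ near infinity [25, Lecture 12].

Suppose $\nu$ is supported on $[0,\infty)$. Then $w=-\gamma g(\lambda)\sin\alpha$ is positive, analytic and increasing on $\lambda<0$, and tends to $0$ at $-\infty$. For very negative $\lambda$,

$$\lambda/\sin\alpha=\cot(\alpha+w)-\gamma/w.$$

This identity continues analytically while $w<\pi-\alpha$. The value $\pi-\alpha$ cannot be approached as $\lambda$ tends to a finite limit, since the right side would diverge. Letting $\lambda\uparrow0$ gives $w_0\in(0,\pi-\alpha)$ with $\cot(\alpha+w_0)=\gamma/w_0$. Then $\alpha=\arctan(w_0/\gamma)-w_0\le\alpha_\star$ by (4.1), a contradiction. ∎

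### 4.2 Uniform control of the landscape

*Proof of Lemma 4.2.* (i) Fix $\theta$ and a unit $y$. By (2.1), the Taylor coefficients of $U(\theta+ty)U(\theta)^\dagger$ up to order three are sums of the form in Lemma 2.3, with $q\le3$ and $|X|=O(1)$. Apply that lemma with its parameter equal to $\log^2d$. The coefficients are then $O(\log^3d)$, and the failure probability allows a union bound over fine nets of $\theta$ and $y$. Derivatives of order at most four are deterministically bounded by $p^2$, which extends the bound off the net. The coefficient of order $j$ is in fact $O(\log^jd)$, so the product rule and polarization give the claim for $f$ and $F$.

(ii) Fix $\theta$ and condition on $\Psi(\theta)$ with $0<F(\theta)\le F_\star-\delta/2$. Let $\mathcal D$ be the Frobenius distance from $K$ to the positive semidefinite cone. Lemma 4.1 and compactness of the range of angles give $c_1>0$ with

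$$\Pr[\mathcal D\ge2c_1\sqrt p]\ge c_1.$$

Let $\mathcal E$ be the event that $\|\sum_ly_lH_l\|\le C|y|\log d$ for all $y$. By Lemma 2.3 and a net, $\Pr[\mathcal E^c]\le e^{-d\log^2d/2}$.

By (4.3), the strictly lower triangle of $K$ is that of a product of two real matrices, with columns $H_l\Psi^\star$ and $H_l\Psi$. Both are $2$-Lipschitz functions of $(V_l)$ in Frobenius norm, and both have operator norm $O(\log d)$ on $\mathcal E$. Hence $\mathcal D$ is $O(\log d)$-Lipschitz on $\mathcal E$. Extend it to a Lipschitz function everywhere and apply (2.2):

$$\Pr[\mathcal D<c_1\sqrt p]\le e^{-d\log^2d/2}+2e^{-cd^2/\log^2d}.$$

When $\mathcal D\ge c_1\sqrt p$, we have $\lambda_{\min}(K)\le-c_1$. Take a union bound over a fine net of $\theta$. Between a point with $F\ge d^{-2}$ and its nearest net point, both $F$ and $K$ change by $o(1)$. Now use (4.2). ∎

### 4.3 Convergence to the threshold

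We use the following result of Jin et al. [24, Theorem 3 and Algorithm 2]. Suppose a loss on $\mathbb R^p$ takes values in $[0,1]$ and has $\beta$-Lipschitz gradient and Hessian. Given a tolerance $\tau\le\beta$, perturbed gradient descent returns a point with $\lambda_{\min}\ge-\sqrt{\beta\tau}$, with probability at least $1-1/d$, within $O(\beta\tau^{-2}\log^4(pd\beta/\tau))$ iterations. The algorithm retains a perturbation only if it lowers the loss, so the returned loss is at most the initial one.

*Proof of Theorem 4.3.* Work on the event of Lemma 4.2. With high probability, $d^{-2}\le F(0)=o(1)$. Given $\Psi(0)$, the numbers $\sqrt d\,\partial_lf(0)$ are independent and subgaussian, with covariance $\frac12I_2+o(1)$ as vectors in $\mathbb R^2$. Hence, with high probability,

$$|\operatorname{Re}(e^{i\vartheta}\nabla f(0))|^2=\gamma+o(1)\quad\text{for all phases }\vartheta.$$

Lemma 4.2(i) then gives $|\nabla F|^2\ge\gamma F$ on the ball $|\theta|\le\sqrt\gamma/(4\beta)$.

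Each gradient step increases $F$ by at least $|\nabla F|^2/(2\beta)$. Inside the ball it therefore multiplies $F$ by at least $1+\gamma/(2\beta)$. Since $F\le1$, the iterates leave the ball within $O(\log^5d)$ steps. Each step has length at most $2\sqrt F$, and $F$ is nondecreasing. So the first phase ends with $\sqrt F\ge c\log^{-10}d$.

The second phase preserves this bound and returns a point with $\lambda_{\min}(\nabla^2(1-F))\ge-\log^{-13}d$. By Lemma 4.2(ii), that point has $F>F_\star-\delta$. The matching upper bound is Theorem 3.5. ∎

**Corollary 4.4 (energy).** *In the setting of Theorem 3.5, let $M$ be a traceless Hamiltonian with ground energy $\lambda_1<0$ and $d^{-1}\operatorname{tr}M^2=o(\lambda_1^2)$. Every $d^{1/4}$-query optimizer satisfies*

$$\langle\Psi(\hat\theta),M\Psi(\hat\theta)\rangle/\lambda_1\le F_\star(\gamma)+o(1)$$

*with high probability. The algorithm of Theorem 4.3, with a ground state as target, attains this ratio in probability.*

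*Proof.* Fix $\delta>0$ and let $\Pi$ project onto the eigenvalues at most $\delta\lambda_1$. Its rank is at most $\operatorname{tr}M^2/(\delta\lambda_1)^2=o(d)$. Since $M\succeq\lambda_1\Pi+\delta\lambda_1I$, Theorem 3.5 gives the upper bound.

The algorithm of Theorem 4.3 is unaffected if $U_p$ is multiplied on the left by a unitary fixing $\Psi^\star$. So the normalized component $w$ of its output orthogonal to $\Psi^\star$ is uniformly distributed. Then

$$\mathbb E|\langle w,Mw\rangle|\le\big(\operatorname{tr}M^2/(d-1)\big)^{1/2}=o(|\lambda_1|),$$

and the energy equals $F\lambda_1+(1-F)\langle w,Mw\rangle$. ∎

The hypothesis holds for the Ising and XXZ chains of [1] at fixed couplings. On $n$ qubits they have $d^{-1}\operatorname{tr}M^2=O(n)$ and $|\lambda_1|=\Omega(n)$. The attaining algorithm uses knowledge of the ground state, so its role here is only to show that the bound is sharp.

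## 5 Solutions beyond the threshold

**Proposition 5.1.** *For the ansatz of Definition 2.1 with $p/2d\to\gamma>0$, with high probability*

$$\max_\theta F(\theta)\ge1-O(\log\log d/\log d).$$

*Proof.* We use the second moment method. Let $N_j=\binom{d+j-1}j$. The functions on projective space decompose into irreducible representations $\mathcal H_j$ of $U(d)$, with

$$\mathrm{Sym}^j\otimes\overline{\mathrm{Sym}^j}=\mathcal H_0\oplus\dots\oplus\mathcal H_j.$$

By Schur's lemma, averaging over a Haar conjugate of $e^{-itH}$ acts on $\mathcal H_j$ by the scalar

$$\mu_j(t)=\frac{N_j^2u_j-N_{j-1}^2u_{j-1}}{N_j^2-N_{j-1}^2},\qquad u_j=\big|\mathbb E_\psi\langle\psi,e^{-itH}\psi\rangle^j\big|^2,$$

where $\psi$ is a uniform unit vector.

Let $n=\lfloor d\log d\rfloor$, $1\le j\le n$ and $d^{-3/8}\le|t|\le d^{-1/4}$. We have $|\langle\psi,e^{-itH}\psi\rangle|^2=1-(1-\langle\psi,H\psi\rangle^2)\sin^2t$, so (2.2) gives $u_j\le e^{-jt^2/2}+2e^{-cd}$. The ratio $\varrho=N_{j-1}/N_j=j/(d+j-1)$ satisfies $\varrho^2\le e^{-t^2/2}$ and $(1-\varrho^2)^{-1}\le e^{j/(d-1)}$. Consequently

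$$|\mu_j(t)|\le e^{j/(d-1)}\big(e^{-jt^2/2}+2e^{-cd}\big)\le e^{-jt^2/4}.$$

Let $q=\lfloor d^{1/8}\rfloor$. Greedily choose a set $\mathcal C\subset d^{-3/8}\{1,\dots,q\}^p$ whose distinct points differ in at least $p/2$ coordinates. It has size $|\mathcal C|\ge q^{p/2}2^{-p}=e^{\Omega(d\log d)}$.

Put $g(\psi)=|\langle\Psi^\star,\psi\rangle|^{2n}$. Then $\mathbb Eg=1/N_n=e^{-O(d\log\log d)}$. The reproducing kernel of $\mathcal H_j$ is bounded by $\dim\mathcal H_j\le d^{2j}$, and $g\ge0$. So the component of $g$ in $\mathcal H_j$ has squared $L^2$ norm at most $d^{2j}(\mathbb Eg)^2$. For distinct $\theta,\theta'\in\mathcal C$, equation (2.1) now gives

$$\big|\operatorname{Cov}\big(g(\Psi(\theta)),g(\Psi(\theta'))\big)\big|\le(\mathbb Eg)^2\sum_{j=1}^nd^{2j}e^{-jpd^{-3/4}/8}=o(1)(\mathbb Eg)^2.$$

Thus $Z=\sum_{\theta\in\mathcal C}F(\theta)^n$ has $\mathbb EZ\to\infty$ and $\operatorname{Var}Z\le\mathbb EZ+o(1)(\mathbb EZ)^2$. With high probability $Z\ge\mathbb EZ/2$, and then $\max F\ge(2N_n)^{-1/n}$. ∎

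## Appendix A Technical lemmas

### A.1 Proof of Lemma 2.3

For a set $E$ with $|E|\le q$, let

$$Z_E=\sum_{E'}X_{E'\cup E}A_{E'},$$

summed over sets $E'$ of size $q-|E|$ whose elements precede all elements of $E$. Let $n_E$ be the Euclidean norm of these coefficients. Call $E$ *good* if $\|Z_E\|\le(C_0\sqrt t)^{q-|E|}n_E$. Sets of size $q$ are good, and we must show that the empty set is good.

For $|E|<q$,

$$Z_E=\sum_lA_lZ_{E\cup\{l\}},\qquad n_E^2=\sum_ln_{E\cup\{l\}}^2,$$

where $l$ precedes all elements of $E$. The matrix $Z_{E\cup\{l\}}$ depends only on $A_1,\dots,A_{l-1}$. Let $\tilde Z_E$ be the same sum restricted to the $l$ for which $E\cup\{l\}$ is good.

For fixed unit vectors $u,u'$, the terms of $\operatorname{Re}\langle u',\tilde Z_Eu\rangle$ are martingale differences, since $\mathbb EA_l=0$. By (2.2) they are conditionally subgaussian, with total variance proxy at most

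$$C(C_0\sqrt t)^{2(q-|E|-1)}n_E^2/d.$$

Take $1/4$-nets for $u$ and $u'$, each of size at most $9^{2d}$. For a large enough absolute constant $C_0$, we get $\|\tilde Z_E\|\le(C_0\sqrt t)^{q-|E|}n_E$ except with probability $e^{-td}$. Take a union bound over the sets of size less than $q$. On the resulting event, downward induction on $|E|$ shows that every set is good. ∎

### A.2 Blocks are regular with high probability

We prove each property for one fixed configuration, with failure probability at most $e^{-d/\mathrm{polylog}(d)}$. A fine net of the relevant configurations has size $e^{O(Jk\log d)}=e^{O(d^{0.96}\log d)}$, and the quantities involved are $O(k)$-Lipschitz. A union bound over these nets and over the blocks then proves the claim.

The product $W_bG_bW_{b-1}$ is itself an ansatz of the form in Definition 2.1. The outer unitaries do not affect the norms in (R1)–(R3), so we may use (2.1). Apply Lemma 2.3 with $t=1$ to every degree. For a fixed coefficient array with degree-$q$ part $X^{(q)}$, this gives

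$$\Big\|\sum_EX_EA_E\Big\|\le\sum_qC_0^q|X^{(q)}|\tag{A.1}$$

except with probability $k2^ke^{-d}$.

**(R1).** Subtract $I+\sum_ly_lA_l$ from (2.1). The remaining coefficients satisfy $|X^{(0)}|\le|y|^2$, $|X^{(1)}|\le|y|^3$, and $|X^{(q)}|\le|y|^q/\sqrt{q!}$ for $q\ge2$. Apply (A.1).

**(R2).** Average (2.1) over the star and subtract $e^{-\sigma^2/2}I$. For $E\ne\emptyset$ the coefficient is

$$X_E=\frac1J\sum_j\rho(y_j)\prod_{l\in E}\tan y_{jl}.$$

Since $\xi R^2=o(1)$, the star conditions give

$$\rho(y_j)=e^{-\sigma^2/2}\big(1+O(\xi\sigma^2)\big),\qquad\tan y_{jl}=y_{jl}\big(1+O(\xi^2\sigma^2)\big).$$

Hence $|X^{(0)}|=O(\xi\sigma^2)$. Because $\sum_jy_j=0$, we also have $|X^{(1)}|=O(\xi\sigma^3)$.

Put $w_l^{ij}=2C_0^2\tan y_{il}\tan y_{jl}$. By Cauchy–Schwarz,

$$\Big(\sum_{q\ge2}C_0^q|X^{(q)}|\Big)^2\le\sum_{q\ge2}(2C_0^2)^q|X^{(q)}|^2=\frac1{J^2}\sum_{i,j}\rho(y_i)\rho(y_j)\Big[\prod_l(1+w_l^{ij})-1-\sum_lw_l^{ij}\Big].$$

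For $i=j$ the bracket is at most $C\sigma^4e^{CR^2}$. For $i\ne j$ we have $\sum_lw_l^{ij}=O(\xi\sigma^2)$ and $\sum_l(w_l^{ij})^2=O(\xi^2\sigma^4)$, so the bracket is $O(\xi^2\sigma^4)$. As $1/J\le\xi^2$, the right side of (A.1) is at most $\xi\sigma^2\,\mathrm{polylog}(d)\le\sqrt\xi\,\hat\sigma^2$.

**(R3).** We first estimate traces. Let $P_l=e^{y_lA_l}\cdots e^{y_1A_1}$. Telescoping gives

$$\frac1d\operatorname{tr}P_n-\rho(y)=\sum_{l=1}^n\Big(\sin y_l\prod_{l'>l}\cos y_{l'}\Big)\frac1d\operatorname{tr}(A_lP_{l-1}).$$

The squared coefficients sum to at most one. The normalized traces on the right are conditionally centered and subgaussian with variance proxy $O(1/d)$. So the left side has modulus at most $1/J_0$, except with probability $4e^{-cd/J_0^2}$.

Now let $x_1,\dots,x_{J_0}$ be pairwise separated at $l$. Write $G(x_j)=G_j''\,V\,G_j'$, where $V$ is the Haar layer between rotations $l$ and $l+1$. By the trace estimate, we may assume that

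$$d^{-1}|\operatorname{tr}(G_i'G_j'^\dagger)|\le2/J_0,\qquad d^{-1}|\operatorname{tr}(G_i''^\dagger G_j'')|\le2/J_0\qquad(i\ne j).$$

Condition on these matrices, which are independent of $V$, and define the linear map $Z(B)=J_0^{-1}\sum_jG_j''BG_j'$.

Let $\Gamma$ have independent complex Gaussian entries of variance $1/d$. Then

$$\mathbb EZ(\Gamma)Z(\Gamma)^\dagger=\frac1{J_0^2}\sum_{i,j}\frac{\operatorname{tr}(G_i'G_j'^\dagger)}d\,G_i''G_j''^\dagger$$

has norm at most $3/J_0$. The same bound holds for $\mathbb EZ(\Gamma)^\dagger Z(\Gamma)$. By (2.3), $\mathbb E\|Z(\Gamma)\|\le C\sqrt{\log d/J_0}$.

In the polar decomposition $\Gamma=V(\Gamma^\dagger\Gamma)^{1/2}$, the factor $V$ is Haar and independent of the second factor. The second factor has mean $c_dI$, where $c_d\ge2^{-1/2}$ by Hölder's inequality and the second and fourth moments of the singular values. Jensen's inequality gives

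$$\mathbb E\|Z(V)\|\le\sqrt2\,\mathbb E\|Z(\Gamma)\|\le\varepsilon/8.$$

Finally, $V\mapsto\|Z(V)\|$ is $1$-Lipschitz. By (2.2), $\|Z(V)\|\le\varepsilon/4$ except with probability $2e^{-cd\varepsilon^2}$. ∎
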